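# One Potential Suffices: A Short Proof of Sublinear Regret for Dyadic Block Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sketching makes linear bandit algorithms cheaper, but a sketch of fixed size can discard enough information to void the regret guarantee. Wen et al. (2026) overcome this with Dyadic Block Sketching and prove regret $\tilde O((1+\epsilon/\lambda)^{3/2}(d+l_T)\sqrt T)$, where $l_T$ is the final sketch size. Their proof transfers each step of the classical analysis from the exact design matrix to the sketch, and is carried out again for a robust variant. We give a short, self-contained proof that uses neither the inverse nor the determinant of the exact design matrix. Adding the total shrinkage back to the sketch produces matrices with $V_t\succeq V_{t-1}+x_tx_t^\top$. Because of this inequality, one scalar potential controls both the noise and the cost of exploration, and a telescoping product of leading eigenvalues bounds the potential. The argument proves both regret theorems of Wen et al. at once, for the same algorithms. It also justifies a smaller confidence radius, under which the bounds depend on the sketch size in place of $d$.

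## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an arm in $\mathbb R^d$ and receives a noisy linear reward. The OFUL algorithm of Abbasi-Yadkori et al. (2011) has regret $\tilde O(d\sqrt T)$ over $T$ rounds, but it updates a $d\times d$ matrix in every round.

Kuzborskij et al. (2019) replace that matrix by a Frequent Directions (FD) sketch (Liberty, 2013; Ghashami et al., 2016), obtaining the algorithm SOFUL. Chen et al. (2020) use a robust variant (RFD) and obtain CBSCFD. Both regret bounds grow with the sketching error, which a fixed sketch size cannot control. Wen et al. (2026) split the stream into blocks whose sketch sizes double, which keeps the error at most a prescribed $2\epsilon$. Their main result, Theorem 3 of their paper, is that the resulting algorithm DBSLinUCB has sublinear regret whatever the spectrum of the data.

**Motivation.** The existing proof follows that of SOFUL. It classifies the blocks and adds up their FD guarantees. It then imports the self-normalized inequality for the exact design matrix, proves a determinant–trace inequality to return to the sketch, and imports a bound on sketched leverage scores. RFD requires another confidence theorem, another determinant estimate and another leverage lemma. Much of this work serves to pass to and from a matrix that the algorithm does not use. *Can the analysis be done on the sketch itself?*

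**Contributions.** We show that it can.

- *One potential.* A single sum $\Gamma_t$ bounds the noise (Lemma 2) and the total exploration bonus. One estimate of it (Lemma 1) replaces both determinant estimates and both leverage lemmas.
- *One proof for both sketches.* FD and RFD differ only in the value of a scalar. We quote no result on sketching or bandits. Beyond textbook linear algebra and integration, we need only the maximal inequality for nonnegative supermartingales.
- *A stronger conclusion.* The term $d\ln(1+\epsilon/\lambda)$ in the confidence radius is unnecessary (Corollary 1).

**Organization.** Section 2 fixes the setting. Section 3 treats the sketch, Section 4 treats regret, and Section 5 concludes. Appendix A discusses related work and the origin of each idea. Appendices B and C contain the proofs. Theorems 1–4 are numbered to match their counterparts in Wen et al.

## 2 Preliminaries

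**Notations.** Vectors are columns, $\|x\|_A^2=x^\top Ax$, and $\preceq$ is the positive semidefinite order. As in Wen et al., $\tilde O$ hides logarithms and, in regret bounds, the factor $L(R+H\sqrt\lambda)/\sqrt\lambda$ formed from the constants below.

### 2.1 Frequent Directions

Following Liberty (2022), we describe a sketch $S$ by its Gram matrix $G=S^\top S$. FD of size $l\le d$ starts from $G=0$. Given $x$, let $\sigma$ be the $l$-th largest eigenvalue of $G+xx^\top$, and let $\Pi$ be the orthogonal projector onto the span of $l$ leading eigenvectors. The update is
$$G\leftarrow G+xx^\top-\sigma\Pi. \tag{1}$$
We call $\sigma$ the *shrinkage*. By induction, $G$ stays positive semidefinite with rank less than $l$.

### 2.2 Linear Bandits

In round $t$ the learner chooses $x_t$ from a finite set $\mathcal X_t\subset\mathbb R^d$ of vectors of norm at most $L$. It observes $r_t=x_t^\top\theta_\star+\eta_t$, where $\|\theta_\star\|_2\le H$. Let $\mathcal F_{t-1}$ be the history preceding $r_t$, including $\mathcal X_t$ and $x_t$. For some $R>0$, the noise satisfies
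$$\mathbb E[e^{a\eta_t}\mid\mathcal F_{t-1}]\le e^{a^2R^2/2}\qquad\text{for all }a\in\mathbb R.$$
The regularization parameter is $\lambda>0$, and
$$\mathrm{Regret}_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}(x-x_t)^\top\theta_\star .$$

## 3 Dyadic Block Sketching and Its Potential

### 3.1 Algorithm Description

We restate Algorithm 1 of Wen et al., with the shrinkage test they specify for FD. Its parameters are $\epsilon>0$ and an integer $1\le l_0\le d$. Block $i\ge0$ has an FD sketch $G_i$ of size $2^il_0$. Its *mass* is the sum of the squared norms of the arms assigned to it. Put $K=\lfloor\log_2(d/l_0+1)\rfloor-1$. The active block is initially $b=0$, and $x_t$ is handled by the first rule that applies.

1. **Exact update.** If $b\ge K$, add $x_tx_t^\top$ to $G_b$.
2. **FD update.** If the mass of block $b$ including $x_t$ is below $\epsilon l_0$, or if (1) would have zero shrinkage, apply (1) to $G_b$.
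3. **New block.** Increase $b$ by one and set $G_b=x_tx_t^\top$. This is (1) on an empty sketch of size at least two.

Let $C_t=\sum_iG_i$ after round $t$. Let $\sigma_t$ be the shrinkage applied in that round, which is zero under rules 1 and 3, and put $\rho_t=\sum_{s\le t}\sigma_s$. In every round, for some orthogonal projector $\Pi_t$,
$$C_t=C_{t-1}+x_tx_t^\top-\sigma_t\Pi_t. \tag{2}$$

The current sketch size $l_t$, written $l_{B_t}$ by Wen et al., is $2^bl_0$ until the first exact update. From then on the sketch is uncompressed and we count its size as $l_t=d$. This convention affects only constants, since $2^Kl_0\le d<4\cdot2^Kl_0$. The sequence $l_t$ is nondecreasing and at most $d$. Put $m_t=\min\{d,2l_t\}$.

### 3.2 Analysis

**Theorem 1 (Sketching guarantee).** *For every stream and every $t$, the error $E_t=\sum_{s\le t}x_sx_s^\top-C_t$ satisfies*
$$0\preceq E_t\preceq\rho_tI,\qquad \rho_t\le2\epsilon .$$
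*Moreover, $\operatorname{rank}(C_{s-1}+x_sx_s^\top)\le m_t$ for all $1\le s\le t$.*

The proof is in Appendix B.1. The sketch $C_t$ can decrease from one round to the next, so we analyze the compensated matrix
$$V_t=C_t+(\lambda+\rho_t)I .$$
We do this even for the FD algorithm, which never forms $V_t$. By (2),
$$V_t=V_{t-1}+x_tx_t^\top+\sigma_t(I-\Pi_t)\ \succeq\ V_{t-1}+x_tx_t^\top. \tag{3}$$
The potential is
$$\Gamma_t=\sum_{s\le t}\ln(1+w_s),\qquad w_s=\|x_s\|^2_{V_{s-1}^{-1}} .$$

**Lemma 1 (Potential bound).** *For every stream of arms of norm at most $L$,*
$$\Gamma_t\le\gamma_t:=m_t\ln\Big(1+\frac{\rho_t}{\lambda}+\frac{tL^2}{m_t\lambda}\Big).$$

The proof, in Appendix B.2, telescopes the product of the $m_t$ largest eigenvalues of $V_s$. Using the full determinant would charge the growth of $\rho_s$ in all $d$ directions.

**Remark 1 (Number of blocks).** The regret proof does not need to count blocks, but a count follows directly from rule 2. Let $k$ be the rank of the stream. Block $i$ is closed only if its trial shrinkage is positive, which forces $2^il_0\le k$, and only if its mass is at least $\epsilon l_0-L^2$. So if $B\ge1$ closed blocks have total mass $F$, then $B\le1+\log_2(k/l_0)$ and $B(\epsilon l_0-L^2)\le F$. The sketching algorithm is unchanged, and we do not revisit its implementation or running time.

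## 4 Application to Linear Bandits

### 4.1 Algorithm and Regret Guarantee

**Estimator.** DBSLinUCB uses
$$\hat A_t=C_t+\mu_tI,\qquad\hat\theta_t=\hat A_t^{-1}\sum_{s\le t}r_sx_s,$$
where $\mu_t=\lambda$ for FD and $\mu_t=\lambda+\rho_t$ for RFD. Given radii $\hat\beta_t$ computed from the first $t$ rounds, it plays
$$x_t\in\arg\max_{x\in\mathcal X_t}\Big\{x^\top\hat\theta_{t-1}+\hat\beta_{t-1}\|x\|_{\hat A_{t-1}^{-1}}\Big\}. \tag{4}$$
Put $\kappa_t=(\lambda+\rho_t)/\mu_t$, which is $1+\rho_t/\lambda$ for FD and $1$ for RFD. In both cases $\kappa_t$ is nondecreasing and $V_t\preceq\kappa_t\hat A_t$. Hence
$$\|v\|_{\hat A_t^{-1}}\le\sqrt{\kappa_t}\,\|v\|_{V_t^{-1}}\qquad\text{for all }v. \tag{5}$$

**Confidence Ellipsoid.** Inequality (3) alone implies that the potential controls the noise $z_t=\sum_{s\le t}\eta_sx_s$.

**Lemma 2 (Noise bound).** *For any policy and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
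$$\|z_t\|^2_{V_t^{-1}}\le R^2\big(\Gamma_t+2\ln(1/\delta)\big)\qquad\text{for all }t\ge0 .$$

**Theorem 2 (Confidence ellipsoid).** *On the event of Lemma 2, for all $t\ge0$,*
$$\|\hat\theta_t-\theta_\star\|_{\hat A_t}\le\beta_t:=\sqrt{\kappa_t}\Big(R\sqrt{\gamma_t+2\ln(1/\delta)}+H\sqrt{\lambda+\rho_t}\Big). \tag{6}$$

The proofs are in Appendices C.1 and C.2. The explicit radii of Wen et al., given in their Appendices E.2 and E.3, are (6) with $\gamma_t$ replaced by
$$g_t=d\ln\Big(1+\frac{\rho_t}{\lambda}\Big)+2l_t\ln\Big(1+\frac{tL^2}{2l_t\lambda}+\frac{h_t}{\lambda}\Big),$$
where $h_t=0$ for FD and $h_t$ is a certain number in $[0,\rho_t]$ for RFD. We call these the *original radii*.

**Regret Bound.** One explicit inequality covers both sketches.

**Proposition 1.** *Suppose $\hat\beta_t\ge\beta_t$ for all $t$. With probability at least $1-\delta$, for all $T$,*
$$\mathrm{Regret}_T\le2\Big(\max_{t<T}\hat\beta_t\Big)\sqrt{(1+L^2/\lambda)\,\kappa_T\gamma_TT}.$$

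Substituting the original radius gives the main theorem.

**Theorem 3 (Regret of DBSLinUCB-FD; Wen et al., 2026).** *Let $L\ge\sqrt\lambda$. With the original radius and $\delta=1/T$, DBSLinUCB-FD satisfies, with probability at least $1-1/T$,*
$$\mathrm{Regret}_T=\tilde O\Big(\big(1+\tfrac\epsilon\lambda\big)^{3/2}(d+l_T)\sqrt T\Big).$$

The proofs are in Appendices C.3 and C.4.

### 4.2 Other Sketches and a Smaller Radius

The same substitution, in Appendix C.4, gives two more results.

**Theorem 4 (Regret of DBSLinUCB-RFD; Wen et al., 2026).** *Under the same conditions and with the same probability, DBSLinUCB-RFD satisfies*
$$\mathrm{Regret}_T=\tilde O\Big(\big(1+\tfrac\epsilon\lambda\big)^{1/2}\sqrt{l_TT}+\sqrt{d\,l_TT}\Big).$$

**Corollary 1 (Bounds in terms of the sketch size).** *Put $c=1+\epsilon/\lambda$. With $\hat\beta_t=\beta_t$, the bounds of Theorems 3 and 4 improve, respectively, to*
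$$\tilde O\big((c\,l_T+c^{3/2}\sqrt{l_T})\sqrt T\big)\qquad\text{and}\qquad\tilde O\big((l_T+\sqrt{c\,l_T})\sqrt T\big).$$

**Remark 2 (Single-scale sketches).** A single FD sketch of size $l$ satisfies (2), and it satisfies the rank bound with $m_t=l$. The blocks are needed only to ensure $\rho_t\le2\epsilon$. So Corollary 1 also holds for SOFUL and CBSCFD run with radius (6), with $l_T=l$ and $c=1+\rho_T/\lambda$. This removes the terms involving $d$ from their regret bounds.

## 5 Conclusion

The regret guarantee of DBSLinUCB rests on three properties of its sketch: bounded total shrinkage, small rank, and the growth inequality (3). Used directly, they give one short proof for FD and RFD and a smaller confidence radius. We have not determined whether the power $3/2$ in the FD bound is necessary.

## A More Related Works

**Sketch-based Bandits.** The closest proofs are those of Kuzborskij et al. (2019), Chen et al. (2020) and Wen et al. (2026). We keep their split of the estimation error into noise and bias, and the standard optimism step. The table shows what changes.

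| Step | Wen et al. (2026) | This paper |
|---|---|---|
| Sketch error | Block invariant, two classes of blocks, quoted FD guarantee, decomposability lemma | One trace identity |
| Noise | Quoted self-normalized inequality, which rests on a $d$-dimensional Gaussian mixture | Lemma 2, proved by a scalar Gaussian identity |
| Size of the radius | One determinant estimate for each sketch | Lemma 1 |
| Sum of bonuses | Quoted leverage lemma for FD, separate lemma for RFD | Lemma 1 again |
| RFD theorem | A second proof | Set $\kappa_t=1$ |

Among later works, He et al. (2026) apply FD to multinomial logistic bandits, and their radius keeps the product of the dimension and the logarithm of the sketching error. Yang et al. (2026) avoid sketching error with a different algorithm that clusters the arms. We know of no other proof of Theorem 3, and of no earlier form of Corollary 1. For full-information online learning, FD regret bounds without the ambient dimension appear in Luo et al. (2016).

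**Matrix Sketching.** The trace argument in Theorem 1 is Liberty's (2013), applied at the last round in which a block shrinks. The geometric sum over blocks is from Wen et al. Compensating for shrinkage by a multiple of the identity is due to Luo et al. (2019), and $V_t$ is the version of Chen et al. (2020).

Inequality (3) occurs inside a monotonicity proof for RFD in Appendix E.4 of Wen et al. Lemma 1 is a form of their RFD leverage bound, which they obtain by following individual eigenvalues through a shrinkage step. Our proof needs only (3) and a rank bound. Our main departure is to use $V_t$ for FD as well, and to bound the noise by the same potential.

**Self-normalized Concentration.** Gaussian mixing goes back to Robbins and Siegmund (1970) and de la Peña et al. (2004). When (3) is an equality, the process in Appendix C.1 is the mixture supermartingale of Abbasi-Yadkori et al. (2011). Expanding a self-normalized error one round at a time appears in Dani et al. (2008), and round-by-round mixing appears in Emmenegger et al. (2023). We use the fact that the one-round calculation remains valid when (3) is an inequality.

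## B Proofs for Section 3

### B.1 Proof of Theorem 1

Summing (2) gives $E_t=\sum_{s\le t}\sigma_s\Pi_s$, so $0\preceq E_t\preceq\rho_tI$.

Suppose block $i$ has accumulated shrinkage $q_i>0$ by round $t$. Consider the last round up to $t$ in which its shrinkage was positive. By rule 2, its mass $F_i$ at the end of that round is below $\epsilon l_0$. Taking traces in (1) and summing up to that round gives
$$0\le\operatorname{Tr}G_i=F_i-2^il_0\,q_i .$$
Thus $q_i\le2^{-i}\epsilon$, and $\rho_t=\sum_{i\ge0}q_i\le2\epsilon$.

If an exact update has occurred by round $t$, then $m_t=d$ and the rank bound is trivial. Otherwise each block has always had rank less than its size, and the sizes sum to less than $2l_t$. Adding $x_sx_s^\top$ raises the rank by at most one, and no rank exceeds $d$. ∎

### B.2 Proof of Lemma 1

Fix $t$ and put $m=m_t$. For positive definite $V$, let $P(V)$ be the product of its $m$ largest eigenvalues. By the min–max principle, $V\preceq V'$ implies $P(V)\le P(V')$.

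Let $s\le t$. By Theorem 1, each of $V_{s-1}$ and $V_{s-1}+x_sx_s^\top$ equals $(\lambda+\rho_{s-1})I$ plus a positive semidefinite matrix of rank at most $m$. Their $d-m$ smallest eigenvalues therefore coincide. The matrix determinant lemma and (3) give
$$1+w_s=\frac{\det(V_{s-1}+x_sx_s^\top)}{\det V_{s-1}}=\frac{P(V_{s-1}+x_sx_s^\top)}{P(V_{s-1})}\le\frac{P(V_s)}{P(V_{s-1})}.$$
Multiplying over $s$ yields $e^{\Gamma_t}\le P(V_t)/\lambda^m$. Since $\operatorname{Tr}C_t\le tL^2$, the AM–GM inequality gives $P(V_t)\le(\lambda+\rho_t+tL^2/m)^m$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 2

Dividing each $\eta_t$ by $R$, we may assume $R=1$. We show that
$$M_t=\exp\Big(\tfrac12\|z_t\|^2_{V_t^{-1}}-\tfrac12\Gamma_t\Big)$$
is a supermartingale. Fix $t\ge1$. Write $V,z$ for $V_{t-1},z_{t-1}$, write $x,\eta,w$ for $x_t,\eta_t,w_t$, and put $u=x^\top V^{-1}z$. By (3) and the Sherman–Morrison formula,
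$$\begin{aligned}
\|z_t\|^2_{V_t^{-1}}\le\|z+\eta x\|^2_{(V+xx^\top)^{-1}}
&=\|z\|^2_{V^{-1}}+2u\eta+w\eta^2-\frac{(u+w\eta)^2}{1+w}\\
&=\|z\|^2_{V^{-1}}+\eta^2-\frac{(\eta-u)^2}{1+w}.
\end{aligned}$$
Let $\mathcal N(u,w)$ be the normal law with mean $u$ and variance $w\ge0$. Then
$$\frac{M_t}{M_{t-1}}\le\frac1{\sqrt{1+w}}\exp\Big(\frac{\eta^2}2-\frac{(\eta-u)^2}{2(1+w)}\Big)=\int e^{a\eta-a^2/2}\,\mathcal N(u,w)(da).$$
To check the equality, multiply both sides by $e^{-\eta^2/2}/\sqrt{2\pi}$. It then says that $\mathcal N(u,1+w)$ is the convolution of $\mathcal N(u,w)$ and $\mathcal N(0,1)$.

Both $u$ and $w$ are $\mathcal F_{t-1}$-measurable. By Tonelli's theorem and the noise assumption, the integral has conditional expectation at most $1$. So $M_t$ is a nonnegative supermartingale with $M_0=1$. Any such process satisfies $\Pr(\sup_tM_t\ge1/\delta)\le\delta$ (Ville, 1939). Taking logarithms proves the lemma. ∎

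### C.2 Proof of Theorem 2

Since $\sum_{s\le t}r_sx_s=(C_t+E_t)\theta_\star+z_t$, we have
$$\hat A_t(\hat\theta_t-\theta_\star)=z_t+(E_t-\mu_tI)\theta_\star .$$
By Theorem 1 the eigenvalues of $E_t-\mu_tI$ lie in $[-\mu_t,\rho_t]$, so its spectral norm is at most $\lambda+\rho_t$. Using (5) and $V_t\succeq(\lambda+\rho_t)I$,
$$\|\hat\theta_t-\theta_\star\|_{\hat A_t}=\|z_t+(E_t-\mu_tI)\theta_\star\|_{\hat A_t^{-1}}\le\sqrt{\kappa_t}\Big(\|z_t\|_{V_t^{-1}}+H\sqrt{\lambda+\rho_t}\Big).$$
Lemmas 2 and 1 bound the right side by $\beta_t$. ∎

### C.3 Proof of Proposition 1

On the event of Lemma 2, Theorem 2 and Cauchy–Schwarz give $|x^\top(\hat\theta_{t-1}-\theta_\star)|\le\hat\beta_{t-1}\|x\|_{\hat A_{t-1}^{-1}}$ for all $x$ and $t$. The maximum in (4) is therefore at least the best mean reward, and at most $x_t^\top\theta_\star+2\hat\beta_{t-1}\|x_t\|_{\hat A_{t-1}^{-1}}$. By (5), the regret of round $t$ is at most $2\hat\beta_{t-1}\sqrt{\kappa_{t-1}w_t}$.

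We have $w_t\le L^2/\lambda$, and $w\le(1+w)\ln(1+w)$ for all $w\ge0$. Hence
$$\sum_{t\le T}\sqrt{w_t}\le\sqrt{T\sum_{t\le T}w_t}\le\sqrt{(1+L^2/\lambda)\,\Gamma_T\,T}.$$
The claim follows from $\kappa_{t-1}\le\kappa_T$ and Lemma 1. ∎

### C.4 Proof of Theorems 3 and 4 and Corollary 1

Since $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$, and $m\ln(1+b/m)$ is nondecreasing in $m$,
$$\gamma_t\le m_t\ln\Big(1+\frac{\rho_t}\lambda\Big)+m_t\ln\Big(1+\frac{tL^2}{m_t\lambda}\Big)\le g_t .$$
So Proposition 1 applies to the original radii as well as to $\beta_t$.

Let $c=1+\epsilon/\lambda$. For $t\le T$ we have $1+\rho_t/\lambda\le2c$ by Theorem 1, and hence $\gamma_t=\tilde O(l_T)$ and $g_t=\tilde O(d)$. Also $1+L^2/\lambda\le2L^2/\lambda$. With $\delta=1/T$, Proposition 1 gives
$$\mathrm{Regret}_T=\tilde O\big(\kappa_T(\sqrt D+\sqrt c)\sqrt{l_TT}\big), \tag{7}$$
where $D=d$ for the original radii and $D=l_T$ for $\hat\beta_t=\beta_t$. The same bound holds if $\rho_t$ is replaced by $2\epsilon$ throughout the radius.

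For FD we have $\kappa_T\le2c$. Theorem 3 then follows from (7), because
$$c(\sqrt d+\sqrt c)\sqrt{l_T}\le2c^{3/2}\sqrt{d\,l_T}\le c^{3/2}(d+l_T).$$
For RFD we have $\kappa_T=1$, and (7) with $D=d$ is Theorem 4. Taking $D=l_T$ in the two cases gives Corollary 1. ∎
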